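\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PR}{\mathrm{P}_{\mathbb{R}}}
\newcommand{\NPR}{\mathrm{NP}_{\mathbb{R}}}
\newcommand{\HE}{\mathsf{H}\exists}
\newcommand{\HA}{\mathsf{H}\forall}
\DeclareMathOperator{\arsinh}{arsinh}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}
\begin{document}

\title[Lower-boundedness by non-negativity tests]{Deciding lower-boundedness and feasibility by non-negativity tests}
\author{Claude}
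\date{Autonomous unpublished manuscript}

\subjclass[2020]{90C23, 68Q17, 14P10}

\begin{abstract}
This paper shows that lower-boundedness of polynomials with arbitrary real coefficients reduces to non-negativity in polynomial time. From a polynomial $p$ with $N$ real coefficients we compute $2N+1$ quartic forms such that $p$ is lower-bounded if and only if an even number of them take a negative value. This parity is found with $\lceil\log_2(N+1)\rceil+1$ non-negativity tests. We deduce that, in the Blum--Shub--Smale model, non-negativity and convexity of quartic forms are $\NPR$-hard under Turing reductions, and that both are equivalent to lower-boundedness and to real feasibility.

Among procedures that branch only on such tests, the number of tests is optimal up to one. Under either of two hypotheses of Shub and Smale, every polynomial-time machine needs logarithmically many tests, and no closed problem is $\NPR$-complete under many-one reductions. This is a conditional negative answer to the long-standing question of whether a compact problem can be $\NPR$-complete.
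\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
A polynomial $p\in\R[x_1,\dots,x_n]$ is lower-bounded if its infimum over $\R^n$ is finite. This is the first thing to settle when $p$ is to be minimized, and Shor \cite{shor} pointed out that it is hard to check. Ph\d{a}m \cite{pham} characterized the property by the values of $p$ along its tangency set. Nguyen Hong Duc and Vu Trung Hieu \cite{duchieu} developed this characterization into a decision algorithm based on Sturm's theorem. They also applied their algorithm to non-negativity and convexity, since a polynomial is non-negative exactly when its homogenization is lower-bounded.

This raises the converse question: is lower-boundedness harder than non-negativity? The two differ by one real quantifier, as $p$ is lower-bounded if and only if
\begin{equation}\label{eq:gamma}
\exists\,\gamma:\ p+\gamma \text{ is non-negative}.
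\end{equation}
For integer coefficients, one can take for $\gamma$ a doubly exponential number that depends only on the bit size of $p$. A priori bounds of this kind show that, in the bit model, boundedness questions, strict inequalities and equations all have the same complexity \cite{BC,SS17,SS}. For real coefficients there is no such bound: the infimum of $cx^2-2x$ is $-1/c$ for every $c>0$, however small.

The standard model for real coefficients is that of Blum, Shub and Smale \cite{BSS}. There, deciding whether a quartic polynomial has a real zero, which we call \emph{feasibility}, is $\NPR$-complete. Neither of our two problems is evidently equivalent to it. B\"urgisser and Cucker \cite{BC} reported that boundedness and related properties had resisted classification by the usual classes, and introduced new classes
\begin{equation}\label{eq:classes}
\exists^*\ \subseteq\ \NPR\ \subseteq\ \HE .
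\end{equation}
Taking a negative value is a property in $\exists^*$, and being unbounded below is a property in $\HE$. We know of no earlier reduction, for real inputs, that reverses either inclusion. Basu and Zell \cite[Remark 1.10]{BZ} record a related long-standing question: can a compact problem, such as the existence of a non-trivial zero of a quartic form, be $\NPR$-complete?

In this paper, we attach to a polynomial $p$ with $N$ real coefficients a list of $2N+1$ quartic forms. They are computed with polynomially many ring operations, without comparisons, random choices or assumptions on $p$. Let $\nu(p)$ be the number of these forms that take a negative value. Our main result (Theorem \ref{thm:main}) is that
\begin{center}
\textit{$p$ is lower-bounded if and only if $\nu(p)$ is even.}
\end{center}
The forms counted by $\nu(p)$ come first in the list, so bisection finds $\nu(p)$ with $\lceil\log_2(N+1)\rceil+1$ non-negativity tests (Algorithm \ref{alg:main}). We also reduce every problem in $\HE$ to the unboundedness of a quartic. Together, these results give (Theorem \ref{thm:equiv}):
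\begin{center}
\textit{lower-boundedness, non-negativity, convexity and feasibility\\ are equivalent under polynomial-time Turing reductions.}
\end{center}
In particular, the three classes in \eqref{eq:classes} have the same Turing closure, and $\PR=\NPR$ if and only if non-negativity of quartic forms can be decided in polynomial time.

We then show that the logarithm is needed. A procedure that branches only on non-negativity tests must make $\lceil\log_2(N+1)\rceil$ of them (Theorem \ref{thm:lower}). If either of two hypotheses of Shub and Smale \cite{ShubSmale} holds, one of which is the $\tau$-conjecture, then a logarithmic lower bound holds for all polynomial-time machines and all closed oracles (Theorem \ref{thm:lower2}). Under the same assumption, the question recorded by Basu and Zell has a negative answer for many-one reductions, and $\exists^*\neq\NPR$.

The proof of the main result never computes a number $\gamma$ as in \eqref{eq:gamma}. We consider points at which the gradient of $p$ is small compared with $|p|$. The tangency curve shows that a finite negative infimum is approached at such points. The key step (Theorem \ref{thm:scales}) is that the values of $p$ at these points occupy at most $N$ widely separated scales. So we can count the scales, and then ask whether $p$ descends far beyond the last one. The gradient condition is a quantitative form of the one defining generalized critical values \cite{KOS}, which Schweighofer \cite{schw} used for optimization. The counting step follows the census method of discrete complexity theory \cite{hema}.

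Section \ref{sec:pre} fixes the model and collects consequences of quantifier elimination. Section \ref{sec:flat} bounds the number of scales. Section \ref{sec:quartic} converts systems of strict inequalities into quartics. Section \ref{sec:decide} contains the criterion, the algorithm and the equivalence theorem, and Section \ref{sec:lower} proves the lower bounds.

\section{Background and notations}\label{sec:pre}
We write $|x|$ for the Euclidean length of a vector. The \emph{norm} of a polynomial is the sum of the absolute values of its coefficients.

\subsection{Circuits and real machines}
A \emph{circuit} is a finite sequence of nodes, each of which is an input variable, the constant $1$, or the sum, difference or product of two earlier nodes. Its \emph{size} $s\geq2$ is the number of nodes. Each node computes an integer polynomial of degree at most $2^s$ and norm at most $2^{2^s}$, whose gradient is computed by a circuit of size $O(s^2)$.

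We split the inputs into parameters $c\in\R^N$ and variables $x\in\R^n$, where $n\geq1$, and write $p_c=p(c,\cdot)$ for $p\in\Z[c,x]$. A real polynomial is given to an algorithm as a circuit for $p$ together with a vector $c$. Dense and sparse lists of $N$ real coefficients are special cases. The quartics that we construct have $s^{O(1)}$ variables and are written densely.

Machines are those of \cite{BSS,BCSS}. They perform field operations and sign tests at unit cost, and may use finitely many real constants. A \emph{problem} is a subset of $\bigsqcup_N\R^N$. The classes $\PR$ and $\NPR$ consist of the problems that can be decided, respectively verified with a real witness, in polynomial time. A \emph{many-one reduction} from $A$ to $B$ is a polynomial-time map $\phi$ with $A=\phi^{-1}(B)$. A \emph{Turing reduction} is a polynomial-time machine that decides $A$ with the help of membership queries to $B$. The proof that feasibility is $\NPR$-complete gives the following statement.

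\begin{theorem}[{\cite{BSS}, \cite[Chapter 5]{BCSS}}]\label{thm:bss}
Let $A\in\NPR$. There are a fixed tuple $\alpha$ of real numbers and, for each $N$, a circuit for a polynomial $g$, constructed in time polynomial in $N$, such that $c\in\R^N$ belongs to $A$ if and only if $g(\alpha,c,\cdot)$ has a real zero.
\end{theorem}

We recall three classes from \cite{BC}. A problem $A$ is in $\HE$ if there is $B\in\NPR$ such that
\[c\in A\iff (c,T)\in B\text{ for all sufficiently large }T\in\R .\]
(The definition in \cite{BC} uses $\varepsilon=1/T$.) The class $\HA$ consists of the complements of these problems. A problem $A$ is in $\exists^*$ if there are $B\in\PR$ and a polynomial $m$ such that $c\in\R^N$ belongs to $A$ exactly when $\{x\in\R^{m(N)}:(c,x)\in B\}$ has an interior point.

\subsection{Semi-algebraic sets and quantifier elimination}
We use the basic theory of semi-algebraic sets \cite{BCR} freely: dimension, semi-algebraic choice, smoothness outside a set of smaller dimension, and Puiseux expansions of functions of one variable.

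Given a size $s$, we call a prenex formula \emph{short} if it has at most four quantifier blocks and $s^{O(1)}$ variables and atoms, and its polynomials have integer coefficients, with degrees and bit sizes $2^{s^{O(1)}}$. In each application, the implied constants are independent of the circuit and of $c$.

\begin{theorem}[{\cite[Theorem 14.16]{BPR}}]\label{thm:qe}
A short formula is equivalent to a quantifier-free formula whose polynomials have integer coefficients, degree at most $D$ and norm at most $2^D$, where $D=2^{s^{O(1)}}$.
\end{theorem}

Our algorithms never carry out this elimination. They use only the bound, which we take in the form $D=2^{s^\kappa}$ with a constant integer $\kappa$. Thus a $D$-th power costs $s^\kappa$ squarings.

\begin{lemma}\label{lm:growth}
Let $X(c,T,R)$ be a short formula, where $T$ and $R$ are single variables. There is a power of two $L=2^{s^{O(1)}}$ such that, for each $c$ and all sufficiently large $T$, the truth value of $X(c,T,R)$ is the same for all $R\geq T^L$.
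\end{lemma}
\begin{proof}
Fix $c$, and let $P$ be one of the polynomials given by Theorem \ref{thm:qe}. If $P(c,T,R)$ is not identically zero, its leading coefficient with respect to $R$ is bounded away from zero for large $T$. By Cauchy's bound, its roots are $O(T^D)$. Hence $L=2D$ has the required property.
\end{proof}

\subsection{Chains}
For $M\geq2$, an \emph{$M$-chain} of length $k\geq0$ is a sequence of real numbers $t_1,\dots,t_k$ such that
\[t_i>t_{i-1}^{\,M}\quad(i=1,\dots,k),\qquad\text{where } t_0:=2 .\]
Such sequences are a standard substitute for algebraically independent numbers; see \cite{koiran} and \cite[Chapter 7]{BCSS}.

\begin{lemma}\label{lm:chain}
Let $P$ be a non-zero integer polynomial in $k$ variables, of degree at most $D$ and norm at most $2^D$. If $M\geq 2D+1$, then $|P(t_1,\dots,t_k)|\geq1$ for every $M$-chain.
\end{lemma}
\begin{proof}
The case $k=0$ is clear. Write $P=\sum_{j\leq e}P_j(t_1,\dots,t_{k-1})t_k^j$ with $P_e\neq0$. By induction $|P_e|\geq1$ on the chain, so we may assume $e\geq1$. On the chain, $\sum_{j<e}|P_j|\leq2^Dt_{k-1}^D\leq t_{k-1}^{2D}$, and $t_k>2t_{k-1}^{2D}$. Hence $|P|\geq t_k^{e-1}(t_k-t_{k-1}^{2D})\geq1$.
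\end{proof}

\section{Properties of flat points}\label{sec:flat}

\subsection{Flat points and the tangency curve}
\begin{definition}\label{def:flat}
Let $p\in\R[x]$ and $\eta>0$. The \emph{depth} of a point $x\in\R^n$ is $-p(x)$. The point is \emph{$\eta$-flat} if
\begin{equation}\label{eq:flat}
p(x)<0\quad\text{and}\quad \eta^{-2}(1+|x|^2)\,|\nabla p(x)|^2<p(x)^2 .
\end{equation}
We denote by $E_\eta(p)\subseteq(0,\infty)$ the set of depths of the $\eta$-flat points.
\end{definition}

Flatness is expressed by strict inequalities, and this will make it visible to non-negativity tests. The next lemma is a known consequence of the tangency method; compare \cite{HaPham,schw}.

\begin{lemma}\label{lm:inf}
If $-\infty<\inf p<0$, then $-\inf p$ lies in the closure of $E_\eta(p)$ for every $\eta>0$.
\end{lemma}
\begin{proof}
A minimizer is $\eta$-flat, so assume that there is none. Then the semi-algebraic function $\psi(R)=\min_{|x|=R}p(x)$ tends to $\inf p$ as $R\to\infty$. Choose a minimizer $x(R)$ on each sphere semi-algebraically. It is of class $C^1$ for large $R$, and it lies in the tangency set: $\nabla p(x(R))=\lambda(R)x(R)$. Since $\langle x,x'\rangle=R$, we have $\psi'=\lambda R$, and so $|\nabla p(x(R))|=|\psi'(R)|$. As $\psi$ has a finite limit, its Puiseux expansion gives $R\psi'(R)\to0$. Thus $x(R)$ is $\eta$-flat for all large $R$.
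\end{proof}

\subsection{A uniform Sard property}
In the rest of this section, $p\in\Z[c,x]$ is computed by a circuit of size $s$ with $N$ parameters. We need a version of the Sard theorem of \cite{KOS} in which the tolerance does not depend on $c$.

\begin{proposition}\label{prop:sard}
There is a power of two $K=2^{s^{O(1)}}$, depending only on $s$, such that for $\eta=2^{-K}$ and every $c\in\R^N$, the set $E_\eta(p_c)$ contains no interval $[T,2T]$ with $T>0$.
\end{proposition}
\begin{proof}
Let $J$ be the set of all $\eta>0$ such that $[T,2T]\subseteq E_\eta(p_c)$ for some $c$ and some $T>0$. If $\eta\in J$, then every larger number is in $J$.

{\bf Claim 1:} \emph{$J\neq(0,\infty)$.}
Suppose otherwise. By semi-algebraic choice, there are semi-algebraic maps $c(\eta)$, $T(\eta)>0$ and $x(\eta,t)$, for $(\eta,t)\in(0,1)\times(1,2)$, such that $x(\eta,t)$ is an $\eta$-flat point of $p_{c(\eta)}$ of depth $tT(\eta)$. Wherever $x$ is differentiable, \eqref{eq:flat} gives
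\[T=|\langle\nabla p_c(x),\partial_tx\rangle|<\frac{2\eta T}{\sqrt{1+|x|^2}}\,|\partial_tx| .\]
So there are an index $i$ and a sign $\sigma$ with
\begin{equation}\label{eq:fast}
\sigma\,\partial_t\big(\arsinh x_i\big)=\frac{\sigma\,\partial_tx_i}{\sqrt{1+x_i^2}}>\frac1{2\eta\sqrt n}.
\end{equation}

Outside the zero set of some non-zero polynomial $P(\eta,t)$, the map $x$ is $C^1$ and the pair $(i,\sigma)$ can be chosen locally constant. We may assume that $\eta$ does not divide $P$. Take $t^*\in(1,2)$ with $P(0,t^*)\neq0$. Then \eqref{eq:fast} holds with a fixed pair $(i,\sigma)$ on a rectangle $(0,\eta_1)\times[t',t'']$, where $t'<t^*<t''$. Integrating, we obtain
\[\big|\arsinh x_i(\eta,t'')-\arsinh x_i(\eta,t')\big|\geq\frac{t''-t'}{2\eta\sqrt n}.\]
Semi-algebraic functions grow at most polynomially, so the left side is $O(\log(1/\eta))$ as $\eta\to0$. This is a contradiction.

{\bf Claim 2:} \emph{$2^{-2D}\notin J$, where $D$ is the bound of Theorem \ref{thm:qe} for $J$.}
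The set $J$ is defined by a short formula with prefix $\exists(c,T)\,\forall t\,\exists x$. If $J$ is not empty, then $\theta=\inf J$ is positive by Claim 1. Being a boundary point of $J$, it is a root of a non-zero integer polynomial of norm at most $2^D$. Hence $\theta\geq2^{-D}$, and we can take $K=2D$.
\end{proof}

From now on $\eta=2^{-K}$ is fixed. We say \emph{flat} for $\eta$-flat, and write $E(c)=E_\eta(p_c)$.

\subsection{The number of scales}
The elements of $E(c)$ cannot be bounded in terms of $s$ and $|c|$. What can be bounded is the number of scales on which they lie.

\begin{theorem}\label{thm:scales}
There is a power of two $M=2^{s^{O(1)}}$, depending only on $s$, such that for every $c\in\R^N$ the set $E(c)$ contains no $M$-chain of length $N+1$.
\end{theorem}
\begin{proof}
Each $E(c)$ is a semi-algebraic subset of $\R$, so its boundary $\partial E(c)$ is finite. Hence the semi-algebraic set
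\[\big\{(c,b_1,\dots,b_{N+1}) : b_i\in\partial E(c)\text{ for all } i\big\}\]
has dimension at most $N$. Its image $W\subseteq\R^{N+1}$ under the projection that forgets $c$ therefore has empty interior.

The condition $b\in\partial E(c)$ says that for every $\delta>0$ there are $t\in E(c)$ and $t'\notin E(c)$ within $\delta$ of $b$. It has a prefix of type $\forall\exists\forall$, and so does the conjunction of $N+1\leq s$ such conditions, written in disjoint bound variables. Thus $W$ is defined by a short formula. Let $D$ be the bound of Theorem \ref{thm:qe} for $W$. Every point of $W$ is a zero of one of the non-zero polynomials in the quantifier-free description, since otherwise it would be an interior point. By Lemma \ref{lm:chain}, no point of $W$ is a $4D$-chain.

Put $M=8D$, and suppose that $t_1,\dots,t_{N+1}$ is an $M$-chain in $E(c)$. By Proposition \ref{prop:sard}, the interval $[t_i,2t_i]$ meets both $E(c)$ and its complement. So it contains a point $b_i\in\partial E(c)$. We have $t_i\leq b_i\leq t_i^2$, and hence
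\[b_1>2^{4D},\qquad b_{i+1}>t_i^{8D}\geq b_i^{4D}.\]
Thus $(b_1,\dots,b_{N+1})$ is a $4D$-chain in $W$, a contradiction.
\end{proof}

\section{From strict inequalities to quartics}\label{sec:quartic}
This section encodes a system of strict inequalities by a single quartic, in a way that is valid for all real values of the parameters. The chain of squares below is a homogeneous variant of a device of Schaefer and \v{S}tefankovi\v{c} \cite[Lemma 2.7]{SS}. The passage from biquadratic forms to convexity in Claim 5 is due to Ahmadi, Olshevsky, Parrilo and Tsitsiklis \cite{AOPT}.

\begin{proposition}\label{prop:quartic}
Let $f_1,\dots,f_r\in\Z[c,x]$ be computed at nodes of a given circuit, and put
\[\Omega_c=\{x\in\R^n: f_1(c,x)>0,\dots,f_r(c,x)>0\}.\]
One can construct in polynomial time a circuit that computes from $c$ the coefficients of two quartic forms $q_c$, $h_c$ and of a quartic polynomial $\tilde q_c$ such that, for every $c\in\R^N$:
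\begin{itemize}
\item[\rm(i)] $q_c$ is non-negative if and only if $\Omega_c=\emptyset$;
\item[\rm(ii)] $\tilde q_c$ is lower-bounded if and only if $f_1(c,\cdot)$ is bounded on $\Omega_c$;
\item[\rm(iii)] $h_c$ is convex if and only if $\Omega_c=\emptyset$.
\end{itemize}
\end{proposition}
\begin{proof}
Add inputs $u_1,\dots,u_r$ to the circuit, and extend it to compute the products $u_i^2f_i$. Call these $r$ nodes \emph{marked}. Number all nodes $1,\dots,\ell$, and let $o$ be the node that computes $f_1$. Let $m$ be the least integer with $2^m\geq\ell+3$. We use the variables
\[z=(w_0,\dots,w_\ell,\,y_1,\dots,y_m,\,\rho),\qquad\text{and put } y_0:=w_0 .\]
Let $\mathcal Q$ be the following list of quadratic forms:
\[
\begin{array}{ll}
w_0w_j-c_iw_0^2 & \text{if node $j$ is the parameter $c_i$},\\
w_0w_j-w_0^2 & \text{if node $j$ is the constant $1$},\\
w_0w_j-w_0(w_k\pm w_l) & \text{if node $j$ is the sum or difference of nodes $k,l$},\\
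w_0w_j-w_kw_l & \text{if node $j$ is the product of nodes $k,l$},\\
w_0w_j-w_0^2 & \text{in addition, if node $j$ is marked},\\
\rho y_{i+1}-y_i^2 & \text{for } i=0,\dots,m-1,\\
\rho^2-17\Sigma, & \text{where } \Sigma=w_0^2+\dots+w_\ell^2+y_1^2+\dots+y_m^2 .
\end{array}
\]
With one more variable $\zeta$, define
\[S=\sum_{Q\in\mathcal Q}Q^2,\qquad q_c=S-y_m^4,\qquad \tilde q_c=S+(\zeta w_o-y_mw_0)^2+\zeta^4-y_m^2 .\]

{\bf Claim 1:} \emph{For each $x\in\Omega_c$, the form $S$ has a zero with $w_0y_m\neq0$ and $w_o/w_0=f_1(c,x)$.}

Take $u_i=f_i(c,x)^{-1/2}$, and let $v_j$ be the value of node $j$. Put $\rho=1$, $w_0=\tau$, $w_j=\tau v_j$ and $y_i=\tau^{2^i}$. All forms in $\mathcal Q$ except the last one vanish. The last one vanishes for some $\tau>0$ by the intermediate value theorem.

{\bf Claim 2:} \emph{If $q_c(z)<0$, then $|w_0|\geq|y_m|>0$, and there is $x\in\Omega_c$ with $|f_1(c,x)-w_o/w_0|\leq1$.}

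We have $|Q(z)|<y_m^2$ for all $Q\in\mathcal Q$. The last form gives $\rho^2>16\Sigma$. The claim is invariant under scaling of $z$, so we may assume that $\rho=1$. All other coordinates then have absolute value less than $1/4$.

If $|y_{i+1}|\geq|y_m|$, then $|y_{i+1}|<y_i^2+y_m^2\leq y_i^2+|y_{i+1}|/4$, and so $|y_{i+1}|<2y_i^2<|y_i|$. By descending induction, this holds for all $i$. Hence $|w_0|\geq|y_m|$ and $2|y_m|<(2|w_0|)^{2^m}$. Since $2|w_0|\leq|w_0|^{1/2}$, we get $y_m^2<|w_0|^{2^m}$.

Put $B=1/|w_0|>4$, $v_j=w_j/w_0$ and $\theta=B^{-\ell-1}$. Then $|v_j|<B/4$, and $|Q(z)|/w_0^2<\theta$ for all $Q\in\mathcal Q$. So the numbers $v_j$ satisfy the equation of each node with an error less than $\theta$. Give the inputs $x$ and $u$ the values $v_j$ of their nodes, and let $\hat v_j$ be the exact value of node $j$ at $(c,x,u)$. We show by induction that
\[|v_j-\hat v_j|\leq B^j\theta .\]
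This is clear for inputs and for the constant $1$. Otherwise, the errors at the earlier nodes are at most $e=B^{j-1}\theta\leq1$. They contribute at most $2e$ to a sum or difference, and at most $(B/2+1)e$ to a product. Both bounds are at most $3Be/4$, and $\theta\leq Be/4$. This completes the induction.

At a marked node we obtain $|\hat v_j-1|\leq B^\ell\theta+\theta<1$. Hence $u_i^2f_i(c,x)>0$ for all $i$, and $x\in\Omega_c$. Also $|\hat v_o-v_o|\leq1$. This proves Claim 2, and Claims 1 and 2 give (i).

{\bf Claim 3:} \emph{Statement {\rm(ii)} holds.}

Let $x\in\Omega_c$ and $f=f_1(c,x)$. Scale the zero in Claim 1 so that $y_m^2=f^4/2$, and put $\zeta=y_m/f$. Then $\tilde q_c=-f^4/4$. So $\tilde q_c$ is not lower-bounded if $f_1$ is unbounded on $\Omega_c$.

Conversely, suppose that $\tilde q_c(z,\zeta)<-T^2$ with $T\geq1$, and put $Y=|y_m|$. Then $Y>T$ and $S<Y^2\leq Y^4$, so Claim 2 applies to $z$. Moreover, $|\zeta|<Y^{1/2}$ and $|\zeta w_o/w_0-y_m|<Y/|w_0|\leq1$. Hence $|w_o/w_0|>(Y-1)Y^{-1/2}>T^{1/2}-1$, and $f_1>T^{1/2}-2$ at some point of $\Omega_c$.

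{\bf Claim 4:} \emph{There is a biquadratic form $b(z,z')$ that is non-negative if and only if $\Omega_c=\emptyset$.}

For $Q\in\mathcal Q$, let $\tilde Q(z,z')=Q(z+z')-Q(z)-Q(z')$. Let $C$ be the sum of the squares of all coefficients of these bilinear forms, so that $\sum\tilde Q(z,z')^2\leq C|z|^2|z'|^2$. Put
\[b(z,z')=\sum_{Q\in\mathcal Q}\tilde Q(z,z')^2+C\big(|z|^2|z'|^2-\langle z,z'\rangle^2\big)-(y_my_m')^2 .\]
At a zero given by Claim 1 we have $b(z,z)<0$. Conversely, let $b(z,z')<0$. We may assume that $|z|=|z'|=1$, $\langle z,z'\rangle\geq0$ and $|y_m|\geq|y'_m|$. Then $|z-z'|^2\leq2(1-\langle z,z'\rangle^2)$, and
\[4S(z)=\sum\big(\tilde Q(z,z')+\tilde Q(z,z-z')\big)^2\leq2\sum\tilde Q(z,z')^2+4C\big(1-\langle z,z'\rangle^2\big).\]
Hence $q_c(z)\leq b(z,z')<0$, and $\Omega_c\neq\emptyset$ by Claim 2.

{\bf Claim 5:} \emph{Let $C'=\sum(1+b_\mu^2)$, summed over the coefficients $b_\mu$ of $b$. Then $h_c=b+C'(|z|^4+|z'|^4)$ is convex if and only if $b$ is non-negative.}

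Write $b(z,z')=\beta(z,z;z',z')$, where $\beta$ is multilinear and symmetric in each pair of arguments. On unit vectors, $|\beta|\leq\sum|b_\mu|\leq C'$. The second derivative of $h_c$ at $(z,z')$ in the direction $(d,d')$ is at least
\[2b(d,z')+2b(z,d')+8\beta(z,d;z',d')+4C'\big(|z|^2|d|^2+|z'|^2|d'|^2\big).\]
The last two terms have a non-negative sum, so $h_c$ is convex if $b\geq0$. Conversely, the second derivative at $(0,z')$ in the direction $(d,0)$ equals $2b(d,z')$. This proves (iii).

Finally, the number of variables is linear in the size of the given circuit, and all coefficients above are obtained from $c$ by polynomially many ring operations.
\end{proof}

\section{Deciding lower-boundedness}\label{sec:decide}
We first prove the criterion and derive the algorithm from it. We then apply both to feasibility and to the class $\HE$.

\subsection{A necessary and sufficient condition}
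Let $p\in\Z[c,x]$ be computed by a circuit of size $s$ with $N$ parameters, and let $M$ be as in Theorem \ref{thm:scales}. For $j=1,\dots,2N+1$, put $k=\lceil j/2\rceil$ and consider the following system in the unknown points $x^1,\dots,x^k\in\R^n$:
\[
(\mathcal S_j)\qquad
\begin{cases}
-p_c(x^1),\dots,-p_c(x^k)\text{ is an $M$-chain},\\
x^i\text{ is flat for all } i\leq j/2 .
\end{cases}
\]
Thus the last point has to be flat when $j$ is even, and not when $j$ is odd. The system consists of strict inequalities. Using repeated squaring for $\eta^{-2}$ and for the $M$-th powers, we construct a circuit for it in time $s^{O(1)}$. Let $q_{j,c}$ be the quartic form attached to $(\mathcal S_j)$ by Proposition \ref{prop:quartic}(i), and define
\[\nu(p_c):=\sharp\,\{j : q_{j,c}\text{ takes a negative value}\}.\]

\begin{theorem}\label{thm:main}
For every $c\in\R^N$, the form $q_{j,c}$ takes a negative value exactly when $j\leq\nu(p_c)$. Moreover, the following are equivalent:
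\begin{itemize}
\item[\rm(i)] $p_c$ is lower-bounded;
\item[\rm(ii)] $\nu(p_c)$ is even.
\end{itemize}
\end{theorem}
\begin{proof}
The form $q_{j,c}$ takes a negative value if and only if $(\mathcal S_j)$ has a solution. Since $(\mathcal S_j)$ is a subsystem of $(\mathcal S_{j+1})$, the first assertion follows.

Let $k$ be the greatest length of an $M$-chain in $E(c)$. By Theorem \ref{thm:scales}, $0\leq k\leq N$. The system $(\mathcal S_{2i})$ has a solution exactly when $i\leq k$. Therefore $\nu(p_c)$ equals $2k+1$ if $(\mathcal S_{2k+1})$ has a solution, and $2k$ otherwise.

Assume that $p_c$ is not lower-bounded. Take $k$ flat points whose depths form an $M$-chain, and append a point of sufficiently large depth. This solves $(\mathcal S_{2k+1})$.

Assume that $p_c$ is lower-bounded and that $(\mathcal S_{2k+1})$ has a solution, with depths $t_1,\dots,t_{k+1}$. Then $-\inf p_c\geq t_{k+1}>t_k^M>0$. By Lemma \ref{lm:inf}, the set $E(c)$ contains a number $t>t_k^M$. So $t_1,\dots,t_k,t$ is an $M$-chain in $E(c)$, which contradicts the choice of $k$.
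\end{proof}

\begin{example}
Let $p_c=cx^2-2x$, so that $N=1$. If $c\geq2^{-M}$, no depth exceeds $2^M$, and $\nu=0$. If $c\leq0$, there are points of arbitrarily large depth. None of them is flat, because $|xp_c'(x)|\geq|p_c(x)|$ whenever $p_c(x)<0$. Hence $\nu=1$. If $0<c<2^{-M}$, the minimizer $1/c$ is a flat point of depth greater than $2^M$, and $\nu=2$. Testing $p_c+2^M$ alone would confuse the last two cases.
\end{example}

\begin{remark}
For a fixed circuit, Theorem \ref{thm:main} is a first-order statement. It therefore holds over every real closed field, including the field of Puiseux series used in \cite{duchieu}. For $N=0$ it is the known a priori bound for integer polynomials: $p$ is lower-bounded if and only if $p+2^M\geq0$.
\end{remark}

\subsection{An algorithm to decide lower-boundedness}
Theorem \ref{thm:main} leads to Algorithm \ref{alg:main}.

\begin{algorithm}\caption{Deciding lower-boundedness by non-negativity tests}\label{alg:main}
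\smallskip
\begin{flushleft}
\textbf{Input:} a circuit for $p\in\Z[c,x]$ and a vector $c\in\R^N$
\smallskip

\textbf{Output:} \texttt{true} if $p_c$ is lower-bounded, and \texttt{false} otherwise
\end{flushleft}
\begin{itemize}
\item[\rm 1:] Compute the quartic forms $q_{1,c},\dots,q_{2N+1,c}$
\item[\rm 2:] Set $l:=0$ and $r:=2N+2$
\item[\rm 3:] While $r-l>1$: put $j:=\lfloor(l+r)/2\rfloor$; if $q_{j,c}$ is non-negative then set $r:=j$, else set $l:=j$
\item[\rm 4:] Return \texttt{true} if $l$ is even, and \texttt{false} if $l$ is odd
\end{itemize}
\end{algorithm}

\textit{Description}. Step 1 takes $s^{O(1)}$ operations, and makes no division and no comparison involving $c$. Step 3 is a bisection among $2N+2$ values. It makes at most $\lceil\log_2(N+1)\rceil+1$ non-negativity tests. By Proposition \ref{prop:quartic}(iii), each of them can be replaced by a convexity test for a quartic form.

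\textit{Correctness}. By the first assertion of Theorem \ref{thm:main}, Step 3 preserves the inequalities $l\leq\nu(p_c)<r$. It ends with $l=\nu(p_c)$, and the second assertion justifies Step 4.

\subsection{Applications to feasibility, non-negativity and convexity}
We next show that lower-boundedness of quartics expresses every problem in $\HA$. The replacement of an equation by a strict inequality in the proof is in the spirit of \cite[Theorem 2.4]{SS}.

\begin{proposition}\label{prop:complete}
Lower-boundedness is $\HA$-complete under many-one reductions, already for quartics. More precisely, let $A\in\HE$. There are a fixed real tuple $\alpha$ and, for each $N$, a circuit constructed in polynomial time that computes from $(\alpha,c)$ the coefficients of a quartic which is unbounded below if and only if $c\in A\cap\R^N$.
\end{proposition}
\begin{proof}
A polynomial is unbounded below if and only if, for all large $T$, it takes a value less than $-T$. So lower-boundedness is in $\HA$.

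Let $A\in\HE$. We apply Theorem \ref{thm:bss} and treat the constants $\alpha$ as further coordinates of $c$. This gives a circuit for a polynomial $g$ such that $c\in A$ if and only if $g(c,T,\cdot)$ has a zero for all large $T$. The set of such $T$ is semi-algebraic, so if $c\notin A$, then $g(c,T,\cdot)$ has no zero once $T$ is large.

Let $L_1$, and then $L_2$, be the exponents that Lemma \ref{lm:growth} gives for the formulas
\begin{align*}
X_1(c,T,R)&:\quad\exists x\ \big(|x|^2<R\ \text{ and }\ g(c,T,x)=0\big),\\
X_2(c,T,R)&:\quad\exists x\ \big(|x|^2<T^{L_1}\ \text{ and }\ R\,g(c,T,x)^2<1\big).
\end{align*}
Consider the set
\[\Omega_c=\big\{(T,x): T>0,\ |x|^2<T^{L_1},\ T^{L_2}g(c,T,x)^2<1\big\}.\]
Fix $c$, and let $T$ be large. If $c\in A$, then $X_1$ holds for large $R$, hence for $R=T^{L_1}$. So $\Omega_c$ has a point with first coordinate $T$. If $c\notin A$, then $g(c,T,\cdot)^2$ has a positive minimum on the ball $|x|^2\leq T^{L_1}$. So $X_2$ fails for large $R$, hence for $R=T^{L_2}$, and $\Omega_c$ has no point with first coordinate $T$.

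Thus $c\in A$ if and only if $T$ is unbounded on $\Omega_c$. Proposition \ref{prop:quartic}(ii), with $f_1=T$, gives the quartic.
\end{proof}

\begin{theorem}\label{thm:equiv}
Every problem in $\HE$ or $\HA$, and in particular every problem in $\NPR$, can be decided on inputs in $\R^N$ in polynomial time with $\log_2N+O(1)$ queries to any one of the following problems:
\begin{itemize}
\item[\rm(a)] non-negativity of quartic forms;
\item[\rm(b)] convexity of quartic forms;
\item[\rm(c)] lower-boundedness of quartic polynomials;
\item[\rm(d)] feasibility.
\end{itemize}
Consequently, these four problems and their versions for polynomials given by circuits are equivalent under Turing reductions. Each of them is in $\PR$ if and only if $\PR=\NPR$.
\end{theorem}
\begin{proof}
The quartic in Proposition \ref{prop:complete} is computed by a circuit of size $N^{O(1)}$ with $N+O(1)$ parameters. Applying Algorithm \ref{alg:main} to it proves the first assertion for (a) and (b). A form is non-negative if and only if it is lower-bounded, so a query to (a) is also a query to (c). The complement of (a) is in $\NPR$, so a query to (a) can be replaced by one query to (d).

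Finally, feasibility, the existence of a negative value and non-convexity are in $\NPR$, and lower-boundedness is in $\HA$, also for polynomials given by circuits. So the first assertion applies to all of these problems.
\end{proof}

The theorem covers, for example, the questions whether a semi-algebraic set is bounded, whether a given point lies in its closure, and whether a given point is a local minimizer of a polynomial. Each of them is in $\HE$ or $\HA$ by its definition.

\section{Lower bounds on the number of tests}\label{sec:lower}
We call a problem \emph{closed} if its intersection with each $\R^N$ is closed. Non-negativity, convexity and the existence of a non-trivial real zero of a form are closed problems. Closedness is the only property of the tests that we use in this section.

\subsection{Procedures that branch only on tests}
Let $\Lambda_N\subset\R^N$ consist of the origin and of the vectors whose last non-zero coordinate is positive. The following argument is the usual one for Hausdorff's difference hierarchy.

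\begin{lemma}\label{lm:tree}
Let $U$ be an open neighbourhood of $0$ in $\R^N$. Consider a finite binary decision tree whose inner nodes test membership in relatively closed subsets of $U$. If it decides $\Lambda_N$ on $U$, then the points of $U$ reach at least $N+1$ different leaves.
\end{lemma}
\begin{proof}
Let $e_1,\dots,e_N$ be the standard basis. Put $c^0=0$ and $c^j=c^{j-1}+(-1)^j\varepsilon_je_j$. Here $\varepsilon_j>0$ is so small that $c^j$ lies in $U$ and avoids every test set that $c^{j-1}$ avoids. Then $c^j\in\Lambda_N$ if and only if $j$ is even, and the answer to each test changes at most once along $c^0,\dots,c^N$. If $c^i$ and $c^j$ reach the same leaf, where $i<j$, then $c^{i+1}$ reaches that leaf as well. This is impossible, since exactly one of $c^i$ and $c^{i+1}$ is in $\Lambda_N$.
\end{proof}

\begin{theorem}\label{thm:lower}
Consider the quartics
\[p_c(x_0,\dots,x_N)=\sum_{i=1}^N\big((x_i-x_{i-1}^2)^2+c_ix_i\big),\qquad c\in\R^N .\]
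Suppose that a decision tree decides whether $p_c$ is lower-bounded, and that each of its inner nodes tests the non-negativity of a polynomial whose coefficient vector depends continuously on $c$. Then its depth is at least $\lceil\log_2(N+1)\rceil$.
\end{theorem}
\begin{proof}
By Lemma \ref{lm:tree}, it suffices to show that $p_c$ is lower-bounded exactly when $c\in\Lambda_N$. This is clear for $c=0$. Let $c_j$ be the last non-zero coordinate. If $c_j<0$, then $p_c\to-\infty$ along the curve $x_i=T^{2^i}$.

If $c_j>0$, we discard the squares with $i>j$ and use induction on $j$. We have
\[(x_j-x_{j-1}^2)^2+c_jx_j\geq c_jx_{j-1}^2-c_j^2/4 ,\]
which settles the case $j=1$. For $j>1$, the polynomial $c_jx_{j-1}^2+c_{j-1}x_{j-1}$ is at least $x_{j-1}$ minus a constant. This reduces the assertion to the vector $(c_1,\dots,c_{j-2},1)$.
\end{proof}

Algorithm \ref{alg:main} is a tree of this kind, so it makes at most one test more than necessary. The lower bound puts no limit on the size of the tested polynomials or on the cost of computing them.

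\subsection{Arbitrary polynomial-time machines}
A general machine may make its own sign tests between queries. A lower bound for such machines implies $\PR\neq\NPR$ by Theorem \ref{thm:equiv}, so we need a hypothesis. Shub and Smale \cite{ShubSmale} introduced the two below, and showed that each of them implies $\mathrm P_{\mathbb C}\neq\mathrm{NP}_{\mathbb C}$. The first is the $\tau$-conjecture, which is Smale's fourth problem \cite{smale}.
\begin{itemize}
\item[$(\mathcal H_1)$] A non-zero univariate polynomial computed by a circuit of size $s$ has at most $s^{O(1)}$ distinct integer roots.
\item[$(\mathcal H_2)$] There is no sequence of non-zero integers $m_k$ such that $m_k\,k!$ is computed by a circuit, without inputs, of size $(\log k)^{O(1)}$.
\end{itemize}

We will hide the origin of $\Lambda_n$ in a set that inexpensive sign tests cannot detect. For a matrix $a\in\R^{n\times n}$ with positive entries and $t\in\R^n$, put
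\[\delta(a,t)=\Big(t_i-\sum_{j=1}^n\sqrt{a_{ij}}\Big)_{i=1,\dots,n},\qquad Z_n=\{(a,t):\delta(a,t)=0\}.\]
The set $Z_n$ is parametrized by the matrices $b$ with positive entries:
\begin{equation}\label{eq:param}
a_{ij}=b_{ij}^2,\qquad t_i=b_{i1}+\dots+b_{in}.
\end{equation}

\begin{lemma}\label{lm:hard}
Let $\alpha$ be a fixed tuple of real numbers. Suppose that for all large $n$ there is a non-zero real polynomial $G(a,t,x)$ that is computed from $(\alpha,a,t,x)$ by a circuit of size $n^{O(1)}$ and vanishes whenever $(a,t)\in Z_n$. Here $x$ is a possibly empty tuple of further variables. Then both $(\mathcal H_1)$ and $(\mathcal H_2)$ are false.
\end{lemma}
\begin{proof}
By assumption, the substitution \eqref{eq:param} turns $G$ into the zero polynomial.

{\bf Claim 1:} \emph{We may assume that $\alpha$ is empty.}

We eliminate constants as in \cite[Chapter 7]{BCSS}. Let $u$ be a transcendence basis of $\Q(\alpha)$ over $\Q$, and let $\beta_1,\dots,\beta_d$ be a basis of $\Q(\alpha)$ over $\Q(u)$. Represent the value of each node as $(G_1\beta_1+\dots+G_d\beta_d)/G_0$, with $G_i\in\Z[a,t,x,u]$ and $0\neq G_0\in\Z[u]$. The multiplication table of the $\beta_i$ is fixed, so this costs a bounded number of ring operations per node.

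At the output node, some $G_i$ with $i\geq1$ is non-zero. Since \eqref{eq:param} has integer coefficients and the $\beta_i$ are linearly independent, this $G_i$ also becomes zero under \eqref{eq:param}. We replace $G$ by $G_i$, regard $u$ as a tuple of variables, and append it to $x$.

{\bf Claim 2:} \emph{There is a non-zero polynomial $P\in\Z[y,b_1,\dots,b_n,v]$, computed by a circuit of size $n^{O(1)}$, that vanishes on all $2^n$ hyperplanes $y=\pm b_1\pm\dots\pm b_n$.}

Substituting $a_{ij}=b_{ij}^2$ leaves $G$ non-zero. Now substitute $t_i=\sum_jb_{ij}$ for $i=1,2,\dots$, and stop just before the first index $i$ for which the result is zero. Call the polynomial so obtained $P$. Write $y=t_i$ and $b_j=b_{ij}$, and let $v$ be the remaining variables. Then $P$ vanishes for $y=\sum_jb_j$ and is even in each $b_j$. The claim follows.

{\bf Claim 3:} \emph{$(\mathcal H_1)$ is false.}

Let $s>n$ be the size of the circuit for $P$, and let $r$ be the number of its variables. Put $M=2^{s+2}$ and $B_i=2^{(2M)^i}$. Let $\xi\in\Z^r$ be any point with
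\begin{equation}\label{eq:box}
B_i\leq\xi_i<B_i+2^n\qquad(i=1,\dots,r).
\end{equation}
Its coordinates are computed by a circuit of size $n^{O(1)}$. Since $\xi_i<B_i^2$, they form an $M$-chain, and $P(\xi)\neq0$ by Lemma \ref{lm:chain}. Give all variables except $y$ their values in $\xi$. We obtain a non-zero univariate polynomial with the integer roots $\pm b_1\pm\dots\pm b_n$. These $2^n$ roots are distinct, because each term of the chain exceeds the sum of the earlier ones.

{\bf Claim 4:} \emph{$(\mathcal H_2)$ is false.}

Let $k$ be large and $n=\lceil3\log_2k\rceil$. Choose $\xi$ uniformly at random subject to \eqref{eq:box}, and let $\ell\leq k$ be an odd prime. If $(y,b)$ were uniformly distributed modulo $\ell$, then the $2^n$ residues $y\pm b_1\pm\dots\pm b_n$ would be uniform and pairwise independent. By Chebyshev's inequality, they would all be non-zero with probability at most $\ell/2^n$. The actual distribution of $(y,b)$ modulo $\ell$ is within $(n+1)\ell/2^n$ of the uniform one in total variation. So, by Claim 2, $\ell$ fails to divide $P(\xi)$ with probability at most $(n+2)k/2^n$.

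As $(n+2)k^2<2^n$, there is a point $\xi$ such that every prime $\ell\leq k$ divides $2P(\xi)$. Then $(2P(\xi))^{2^n}$ is a non-zero multiple of $k!$, and it is computed by a circuit of size $(\log k)^{O(1)}$.
\end{proof}

\begin{theorem}\label{thm:lower2}
Assume $(\mathcal H_1)$ or $(\mathcal H_2)$, and let $\mathcal O$ be a closed problem. Then neither lower-boundedness of quartics nor feasibility can be decided by a polynomial-time machine that makes $o(\log N)$ queries to $\mathcal O$ on inputs in $\R^N$.
\end{theorem}
\begin{proof}
Let $A$ be the set of pairs $(a,t)$, for all $n$, such that $a$ has positive entries and $\delta(a,t)\in\Lambda_n$. Both $A$ and its complement are in $\NPR$, since the square roots can be guessed. So $A$ has a many-one reduction to feasibility and, by Proposition \ref{prop:complete}, to lower-boundedness of quartics. If the theorem fails, then some polynomial-time machine decides $A$ with fewer than $\log_2(n+1)$ queries to $\mathcal O$ for all large $n$.

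Fix such an $n$. Unroll the machine into a finite tree, and keep only the nodes that are reached by some input. Store each computed number as a numerator and a denominator. These are polynomials in $(a,t)$, computed from $(a,t)$ and the constants of the machine by circuits of size $n^{O(1)}$, and no denominator is the zero polynomial. Let $\mathcal G$ be the finite set of all non-zero polynomials that occur.

Suppose that no member of $\mathcal G$ vanishes identically on $Z_n$. By \eqref{eq:param}, there is a point $(a^0,t^0)\in Z_n$ at which none of them vanishes. Consider the inputs $(a^0,t^0+c)$ with $c$ in a small open neighbourhood $U$ of $0$. At each node that makes a sign test, the outcome is constant on $U$. At each node that makes a query, the query depends continuously on $c\in U$, so it tests membership in a relatively closed subset of $U$. Since $\delta(a^0,t^0+c)=c$, we obtain a tree as in Lemma \ref{lm:tree} that decides $\Lambda_n$ on $U$ with fewer than $n+1$ leaves reached. This is impossible.

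So, for every large $n$, some member of $\mathcal G$ vanishes on $Z_n$. By Lemma \ref{lm:hard}, both hypotheses are false.
\end{proof}

\begin{corollary}\label{cor:compact}
Assume $(\mathcal H_1)$ or $(\mathcal H_2)$. Then:
\begin{itemize}
\item[\rm(i)] neither a closed problem nor the complement of one is $\NPR$-hard under many-one reductions;
\item[\rm(ii)] $\exists^*\neq\NPR$.
\end{itemize}
\end{corollary}
\begin{proof}
A many-one reduction makes one query, so (i) follows from Theorem \ref{thm:lower2}.

For (ii), note that $\bigsqcup_nZ_n$ is in $\NPR$. Suppose that it is in $\exists^*$, and let $B\in\PR$ be as in the definition of this class. Unroll a machine for $B$ as above, and let $\mathcal G$ be the resulting set of non-zero polynomials in $(a,t,x)$.

Suppose that no member of $\mathcal G$ vanishes for all $(a,t)\in Z_n$ and all $x$. Then there is $(a^0,t^0)\in Z_n$ at which none of them vanishes identically in $x$. The set of $x$ with $(a^0,t^0,x)\in B$ has an interior point, so it contains a point $x^0$ such that no member of $\mathcal G$ vanishes at $(a^0,t^0,x^0)$. A whole neighbourhood of this triple is accepted. Hence $Z_n$ has an interior point, which is false. Therefore Lemma \ref{lm:hard} applies again.
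\end{proof}

All problems in the compact class $\Sigma^c_{\R,1}$ of Basu and Zell \cite{BZ} are closed. Under either hypothesis, Corollary \ref{cor:compact}(i) thus shows that this class contains no problem that is $\NPR$-complete under many-one reductions. It also shows that the Turing reductions to non-negativity and convexity in Theorem \ref{thm:equiv} cannot be replaced by many-one reductions.

\section*{Conclusions and Discussion}
For arbitrary real coefficients, a polynomial-time algorithm for any one of lower-boundedness, non-negativity, convexity and feasibility would give one for the other three. The reduction from lower-boundedness to non-negativity uses logarithmically many tests. This number is optimal up to one for procedures that branch only on the tests. For general machines, its order is optimal under either hypothesis of Shub and Smale. Only Theorem \ref{thm:lower2} and Corollary \ref{cor:compact} depend on these hypotheses.

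Our results concern the number of arithmetic operations. The constants $\eta^{-1}$ and $2^M$ are doubly exponential, and we make no claim about practical performance. Two questions remain open. The first is whether unboundedness from below lies in $\NPR$, which by Proposition \ref{prop:complete} is equivalent to $\HE=\NPR$. The second is whether the existence of a non-trivial real zero of a quartic form is, like non-negativity, $\NPR$-hard under Turing reductions.

\end{document}
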